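# Recovery from disturbances under arbitrary gait switching in max-plus models of legged locomotion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-plus model of Lopes et al., a gait is an ordered partition of the legs into groups, and the timing enters through a single ratio $\rho$. If $\rho$ does not exceed the number of groups, a gait held for two steps erases every disturbance. Under this condition, and for $\rho>1$, we ask whether a robot still recovers when it may choose a new gait from a finite library at every step. With two-group gaits an $n$-legged robot recovers within $n$ steps. A quadruped that alternates between its two canters need never recover. For sufficiently large $\rho$, gait libraries can simulate graph-constrained max-plus systems with small entries in $\mathbb Z+\rho\mathbb Z$. We deduce that deciding recovery is PSPACE-complete when a rational $\rho$ is part of the input, and that recovery can take $2^{n^{\Omega(1)}}$ steps. For every fixed irrational $\rho$ above an absolute constant, with the number of legs unrestricted, asymptotic recovery is undecidable. So is uniqueness of the steady state for all periodic switching patterns.

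## I. Introduction

Max-plus linear systems describe processes in which an event occurs once all its predecessors have occurred [2]. Lopes, Kersbergen, De Schutter, van den Boom and Babuška [1] use them to schedule the legs of a robot. Each gait has a system matrix, and the robot changes gait by changing the matrix. Under a bound on the stance time, they prove that each such matrix has a unique eigenvector up to scaling, with coupling time two and cyclicity one. Its square therefore has rank one. This guarantees recovery once a gait is used twice in a row. It leaves open what happens when the gait changes at every step.

Loss of memory in inhomogeneous products has been studied from several directions. Mairesse [3] characterizes coupling for random products, and observes that incommensurable entries affect the outcome. Shue, Anderson and Dey [4], and later Kennedy-Cochran-Patrick, Sergeev and Berežný [5], [6], show that long products have low rank under hypotheses that include a common critical graph. Different gaits generally have different critical graphs.

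On the algorithmic side, undecidability results for max-plus automata go back to Krob [7]. The closest work is that of Daviaud, Guillon and Merlet [8], who prove that the least ultimate rank in a max-plus semigroup is uncomputable when entries $-\infty$ are allowed. For finite rational entries their problem is PSPACE-complete, because there are finitely many products up to scaling (see also [9]). Their invariant concerns the most forgetful product, and it always equals one for the gaits considered here. Recovery depends on the least forgetful sequence. Moreover, long products of gait matrices have only finite entries.

This paper makes three contributions. First, we show that recovery can fail with three leg groups but not with two. Second, we prove a simulation theorem for large $\rho$. All gaits share the same timing parameters and switching is unrestricted, so the simulated system is encoded entirely in the orderings of the legs. Third, we show that recovery is PSPACE-complete for rational $\rho$ given as input, and undecidable for each sufficiently large irrational $\rho$. The last result also gives undecidability for general max-plus matrices with *finite* entries in $\mathbb Z[\sqrt2]$, which appears to be new.

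The undecidability proof borrows three ideas. Miller [10] simulates counters by irrational constants in timed automata. Letting an input word guess a computation, with the weights detecting wrong guesses, is standard for weighted automata [8], [11]. The encoding of counter machines by piecewise affine integer maps is Conway's [12]. The additional difficulty here is that every incorrect sequence must erase the *whole* initial state, including the counters.

Section II presents the model and Section III defines recovery. Section IV treats gaits with few groups (IV-A), constructs the simulation (IV-B and IV-C), and applies it to rational (IV-D) and irrational (IV-E) timing.

## II. Modeling gait switching

A gait $G=\ell_1\prec\dots\prec\ell_m$ is an ordered partition of the legs $\{1,\dots,n\}$ into nonempty groups. We write $g(i)=p$ when $i\in\ell_p$. A *library* is a finite set of gaits on the same legs.

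Let $l_i(k)$ and $t_i(k)$ be the $k$-th lift-off and touchdown times of leg $i$. Let $\tau_f,\tau_g,\tau_\Delta$ be the swing, stance and double-stance times. If $G$ is used in step $k$, the model of [1] reads, for $i\in\ell_p$,

$$t_i(k)=l_i(k)+\tau_f,\qquad l_i(k)=\max\Big(t_i(k-1)+\tau_g,\ \max_{j\in\ell_{p-1}}t_j(k)+\tau_\Delta\Big).$$

For $p=1$ the inner maximum is replaced by $\max_{j\in\ell_m}t_j(k-1)$. The model also requires event times to be nondecreasing in $k$, which is automatic for initial states with $l(0)\le t(0)$. Define

$$\rho=\frac{\tau_f+\tau_g}{\tau_f+\tau_\Delta},\qquad \theta=\rho-\lfloor\rho\rfloor .$$

The following assumptions hold throughout.

**Assumption A1.** $\tau_f>0$ and $\tau_g>\tau_\Delta\ge0$. In particular, $\rho>1$.

**Assumption A2.** Every gait in the library has $m\ge\rho$ groups.

A2 is the hypothesis of the same name in [1]. Choose the time unit so that $\tau_f+\tau_\Delta=1$. Eliminating the lift-off times gives

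$$t_i(k)=\max\Big(\max_{j=i\text{ or }g(j)<g(i)}\big[t_j(k-1)+\rho+g(i)-g(j)\big],\ \max_{g(j)=m}\big[t_j(k-1)+g(i)\big]\Big),\tag{1}$$

which we write as $t(k)=B_G\otimes t(k-1)$.

The *delay* of leg $i$ after step $k$ is $y_i=t_i(k)-k\rho-g(i)$, where $g$ belongs to the gait of that step. If $g^-$ belongs to the preceding gait, (1) becomes

$$y_i'=\max\Big(\max_{j=i\text{ or }g(j)<g(i)}\big[y_j+g^-(j)-g(j)\big],\ \max_{g(j)=m}\big[y_j+g^-(j)-\rho\big]\Big).\tag{2}$$

We call $g^-(j)-g(j)$ the *displacement* of leg $j$, and the second inner maximum the *feedback term*.

## III. Max-plus products

We use the product $(P\otimes x)_i=\max_j(P_{ij}+x_j)$. State vectors have finite entries. Put $\|x\|=\max_i x_i-\min_i x_i$, and write $x\sim x'$ when $\|x-x'\|=0$. Every matrix with a finite entry in each row is nonexpansive for this seminorm.

The *diameter* of $P$ is $\Delta(P)=\sup_{x,x'}\|P\otimes x-P\otimes x'\|$ (see [3]), and $P$ has *rank one* if $\Delta(P)=0$. When all entries are finite,

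$$\Delta(P)=\max_{a,a',b,b'}\,(P_{ab}+P_{a'b'}-P_{ab'}-P_{a'b}).\tag{3}$$

For the upper bound, choose $b$ and $b'$ attaining $(P\otimes x)_a$ and $(P\otimes x')_{a'}$. For the lower bound, note that the columns of $P$ lie in its image.

**Definition 1.** A *control graph* is a finite directed graph, with loops and parallel arcs allowed, whose arcs are labeled by max-plus matrices of one size. A trajectory along a walk applies the labels in order.

- The graph *recovers* if $\|x(k)-x'(k)\|\to0$ for any two trajectories along the same infinite walk.
- Its *coupling time* is the least $K$, possibly infinite, such that the product along every walk of length $K$ has rank one.
- It has *periodic memory* if the product along some closed walk has two eigenvectors $x\not\sim x'$.

A library is regarded as a graph with one vertex and a loop $B_G$ for each gait.

A finite coupling time implies recovery, and recovery excludes periodic memory.

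## IV. Recovery under arbitrary switching

### A. Gaits with two and three groups

Two-group gaits include the trot, pace, bound and alternating tripod.

**Theorem 1.** *A library of two-group gaits on $n$ legs has coupling time at most $n$. The bound is attained for every $n\ge3$.*

*Proof.* Put $x(k)=t(k)-k\rho$ and $b=\max_{\ell_2}x-(\rho-1)$. A step replaces $x_i$ by $\max(x_i,b)$ on $\ell_1$. Since $\rho\le2$, it then sets every entry on $\ell_2$ to one plus the new maximum on $\ell_1$. Shift each trajectory so that this maximum is $0$ in step 1.

We claim that at time $k$ either all trajectories agree, or there is a set $S_k$ of at most $n-k$ legs, depending only on the gaits, with the following property. On $S_k$ we have $x_i(k)\le0$. Off $S_k$ the entries are at least $1$ and are common to all trajectories.

For $k=1$ take $S_1=\ell_1$. If the next gait has $\ell_2\not\subseteq S_k$, then $b$ is nonnegative and common to all trajectories, so they all agree after that step. Otherwise $b<0$, and the complement of $S_k$ lies in $\ell_1$ and determines the new value on $\ell_2$. We then take $S_{k+1}=S_k\setminus\ell_2$. The case $k=n$ gives the bound.

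For sharpness, use $\ell_2=\{k\}$ in step $k$. If $x(0)=(0,\dots,0,-\epsilon)$ with $0\le\epsilon\le\rho-1$, then $x(n-1)=(1,2,\dots,n-1,-\epsilon)$. ∎

**Example.** Number the left and right forelegs of a quadruped $1,2$ and its left and right hind legs $3,4$. The two canters are

$$\{3\}\prec\{1,4\}\prec\{2\},\qquad \{4\}\prec\{2,3\}\prec\{1\}.$$

Let $1<\rho\le3$, and delay the forelegs: $y=(\epsilon,\epsilon,0,0)$ with $0\le\epsilon\le\rho-1$. When the first canter follows the second, the displacements are $(1,-1,1,-1)$ and the feedback term is $\epsilon+2-\rho\le1$. So (2) gives $y'=y+1$. The reverse switch is symmetric. Under alternation the disturbance persists forever, and this library has periodic memory.

In the example, two bands of consecutive groups each carry their own delay. We now use many such bands as registers.

### B. A chain of registers

Call an $r\times r$ matrix *admissible* if its entries are given as $a+b\theta$ with integers $|a|,|b|\le6$. Such a matrix satisfies $\|M\otimes x\|\le24$ for all $x$.

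Let $N=2r+2$. An *instruction* $(a;c_0,\dots,c_N)$, with $a\in\{N-1,N\}$ and integers $c_j$, acts on $Y=(Y_0,\dots,Y_N)$ by

$$Y_0'=Y_a+c_0-\theta,\qquad Y_j'=\max(Y_{j-1}',\,Y_j+c_j)\quad(1\le j\le N).\tag{4}$$

The old value $Y_0$ is never read. For an integer $W$, write $Y_j=jW+z_j$ and $z=(z_1,\dots,z_N)$. The *idle* instruction is $(N;-NW,0,\dots,0)$. Define $\omega=(jW)_{j=0}^N$ and

$$E(x)=\omega+(x_r-\theta,\ x_r-\theta,\ x_1,\dots,x_r,\ x_r,\dots,x_r),\qquad x\in\mathbb R^r.$$

**Lemma 1.** *There is an integer $W\ge28$, given by an increasing polynomial in $r$, with the following property. From the integer pairs of an admissible $M$ one can compute in polynomial time a list of at least three instructions, starting with the idle one, such that for $\|z\|\le26$:*

1. *the final state is $\sim E(M\otimes x)$, where $x=(z_2,\dots,z_{r+1})$;*
2. *every output along the list satisfies $\|Y\|\le C$, where $C=(N+2)W$.*

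*Proof.* Suppose that $\|z\|\le W-2$. The idle instruction then preserves $z$ and sets $Y_0=z_N-\theta$. Substitution in (4) verifies the following elementary operations.

| Operation | Changes to the idle instruction |
|---|---|
| $z_j\leftarrow z_j\pm1$ | $c_j=\pm1$ |
| $z_j\leftarrow\max(z_j,z_{j-1})$, $j\ge2$ | $c_j=-W$, then a second instruction with $c_j=W$ |
| $z_j\leftarrow z_{j-1}$, $j\ge2$ | $c_j=-2W$, then a second instruction with $c_j=W$ |
| $z_1\leftarrow z_a-\theta$ | index $a$, with $c_0=-(a-1)W$ and $c_1=-W$ |

Each operation increases $\|z\|$ by at most $1$. All its outputs lie between $\min z-W-1$ and $\max z+NW+1$, so they satisfy $\|Y\|\le C$.

Use $z_1$ as scratch space, and regard $(z_2,\dots,z_N)$ up to a common constant. For $a\in\{N-1,N\}$, let $R_a$ be the sequence

$$z_1\leftarrow z_a-\theta,\quad z_a\leftarrow z_{a-1},\quad\dots,\quad z_2\leftarrow z_1.$$

It rotates positions $2,\dots,a$ and subtracts $\theta$ from the entry that wraps around. Thus $R_N^{N-1}$ acts trivially, and $R_{N-1}^{N-2}$ acts as $z_N\leftarrow z_N+\theta$. Conjugating by powers of $R_N$, we can add $\theta$ to any entry. We can subtract it by adding it to all the others.

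After correcting the wrapped entry, $R_N$ and $R_{N-1}$ become pure rotations. They generate all permutations of positions $2,\dots,N$ by words of polynomial length. Hence copies and maxima between any two of these positions also have polynomial cost.

There are $2r+1$ such positions. With $r$ for the input, $r$ for the output and one temporary, compute $x'=M\otimes x$. Copy $x'$ into $z_2,\dots,z_{r+1}$ and copy $x_r'$ into all later positions. Finish with $z_1\leftarrow z_N-\theta$ and an idle instruction.

The number of elementary operations is bounded by an increasing polynomial $\Lambda(r)$ with integer coefficients, independent of $W$ and $\theta$. The choice $W=\Lambda(r)+28$ keeps $\|z\|\le W-2$ throughout. ∎

Adding one integer to all the $c_j$ only shifts the output. From now on we normalize each instruction so that $c_0=0$ if $a=N-1$, and $c_0=1$ if $a=N$. Then $|c_j|\le C$ for all $j$.

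### C. Structure of the gait library

Let $\Gamma$ be a control graph with admissible labels. Replace each arc by its list of instructions, and let $V$ be the set of all occurrences of instructions. Write $u\to v$ if $v$ immediately follows $u$ in a list, or if $u$ ends the list of an arc and $v$ starts the list of an arc that can follow it. This relation has no cycles of length one or two.

Put $D=3C$ and $\rho_0(r)=10ND$, and assume $\rho\ge\rho_0(r)$. Define

$$Q=\lfloor\rho\rfloor+8D,\qquad m=Q+12D,\qquad p_j=Q-10D(N-j)\quad(1\le j\le N).$$

The library $\mathcal L(\Gamma)$ has one gait $G_v$ with $m$ groups for each $v\in V$. Its legs are of three kinds, where $c_j$ denotes the coefficients of $v$.

- For each $1\le p<m$, a *filler* lies in group $p$ in every gait.
- For each $v$ and $1\le j\le N$, the *wire* $(v,j)$ lies in group $p_j$ in $G_v$. In every other gait it lies in group $p_j+8D+c_j$.
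- For each $v$, the *key* $v$ lies in group $m$ in $G_v$, and in group $Q+c_0$ in each $G_u$ with $u\to v$. In every other gait it lies in group $Q+6D$.

All groups are nonempty and A2 holds. The last group of $G_v$ consists of the key $v$ alone. Let $\zeta_v(i)$ be the number of indices $j$ with $p_j<g_v(i)$, except that $\zeta_v(i)=j$ when $i$ is the wire $(v,j)$. The map $\zeta_v$ is onto $\{0,\dots,N\}$.

A transition from $G_u$ to $G_v$ is *regular* if $u\to v$, and *irregular* otherwise. We subtract the harmless constant $8D$ from all delays at each step.

**Lemma 2.** *Let $G_v$ follow $G_u$.*

*(a) If the transition is regular and $\|y\|\le D$, then $y'=Y'\circ\zeta_v$, where*

$$Y_0'=y_v+c_0-\theta,\qquad Y_j'=\max(Y_{j-1}',\,y_{(v,j)}+c_j).$$

*If in addition $y=Y\circ\zeta_u$, then $Y'$ is the output of instruction $v$ on $Y$.*

*(b) If the transition is irregular, then $\|y'\|\le\max(0,\|y\|-D)$ for every $y$.*

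*Proof.* (a) In (2), the feedback term is $y_v+c_0-\theta\ge\min y-1$, and the wire $(v,j)$ contributes $y_{(v,j)}+c_j$.

Every other leg has displacement at most $6D$. Indeed, fillers and other wires have displacement at most $0$. The key $u$ moves from $m$ to $Q+6D$, because $v\not\to u$. Any other key starts in a group at most $Q+6D$ and ends in a group at least $Q$. All these legs contribute at most $\max y-2D$, so the feedback term dominates them. This gives the formula.

For the last assertion, $\zeta_u$ equals $j$ on the wire $(v,j)$. By the normalization of $c_0$, it equals $a$ on the key $v$.

(b) The key $v$ lies in a group at least $Q+6D$ in $G_u$. So the feedback term, which occurs in every $y_i'$, is at least $\min y+6D-1$. No displacement exceeds $12D$, so every other term is at most $\max y+4D$. ∎

**Theorem 2.** *Let $\Gamma$ have admissible $r\times r$ labels, and let $\rho\ge\rho_0(r)$. The library $\mathcal L(\Gamma)$ can be computed from $\lfloor\rho\rfloor$ and the integer description of $\Gamma$, in time polynomial in $\lfloor\rho\rfloor$ and the size of $\Gamma$. Moreover:*

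1. *it recovers if and only if $\Gamma$ does;*
2. *it has periodic memory if and only if $\Gamma$ does;*
3. *its coupling time is at least that of $\Gamma$ minus one.*

*Proof.* The complexity bound is clear from the construction. If $u$ ends a list and $\|x\|\le24$, call $E(x)\circ\zeta_u$, up to a constant, the *code* of $x$. Coding preserves distances. By Lemmas 1 and 2(a), the gaits of a following list with label $M$ turn the code of $x$ into the code of $M\otimes x$.

Every trajectory of $\Gamma$ satisfies $\|x\|\le24$ from its first step on, so the library reproduces it from that step. This proves item 3. It also shows that failure to recover and periodic memory pass from $\Gamma$ to the library. For the converses, fix an infinite sequence of gaits and distinguish two cases.

i) *There are infinitely many irregular transitions.* Along any run of regular transitions there is a reference trajectory with $\|y^*\|\le C$. To obtain it, run the instructions from $z=0$ at the start of the list containing the first gait of the run, and apply Lemma 2(a). By nonexpansiveness, such a run increases $\|y\|$ by at most $2C$.

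Let $s_i$ be the value of $\|y\|$ just after the $i$-th irregular transition. Lemma 2(b) gives $s_{i+1}\le\max(0,s_i-C)$, so $s_i=0$ for all large $i$. Any two trajectories therefore become equivalent.

ii) *There are finitely many irregular transitions.* The sequence eventually follows the lists of a walk in $\Gamma$. Let $u,u'$ end two successive lists, let $F$ be the map on delays between them, and put $\omega_u=\omega\circ\zeta_u$.

Suppose first that $\|y-\omega_u\|\le26$, so that $\|y\|\le D$. The next instruction $v$ is idle. We have $y_{(v,j)}=jW+z_j$ and $y_v=NW+z_*$ with $\|(z,z_*)\|\le26$. Lemma 2(a) gives

$$Y'\sim(z_*-\theta,\ W+z_1,\dots,NW+z_N),\qquad \|Y'\|\le C.$$

This agrees with the idle output on $z$ except in entry $0$, which the next instruction does not read. By Lemmas 1 and 2(a), $F(y)$ is a code. In particular $\|F(y)-\omega_{u'}\|\le25$.

If instead $s=\|y-\omega_u\|>26$, put $\hat y=\omega_u+(26/s)(y-\omega_u)$. Then

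$$\|F(y)-\omega_{u'}\|\le\|y-\hat y\|+25=s-1.$$

So after finitely many lists every trajectory is the code of a trajectory of $\Gamma$.

The two cases prove item 1. For item 2, a periodic gait sequence with two inequivalent eigenvectors cannot fall under case i). It therefore follows a closed walk of $\Gamma$, and the two periodic trajectories encode inequivalent eigenvectors for that walk. ∎

### D. Rational timing

The upper bound uses the finiteness argument of [8], [9].

**Lemma 3.** *Let $\rho$ be rational with denominator $q$, and put $K_0=(4n^2q+2)^{n^2}$. A library on $n$ legs either has coupling time at most $K_0+1$ or has periodic memory.*

*Proof.* By (1), each $B_G$ is irreducible with a finite diagonal, and its finite entries lie in $[0,2n]\cap\frac1q\mathbb Z$. The set of finite entries in a column of a product therefore grows with each factor until it is full. So products of $n$ factors have all their entries in $[0,2n^2]$.

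Splitting off $n$ factors at each end shows that the entries of a product of at least $2n$ factors differ by at most $4n^2$. Shorter products have their finite entries in $[0,4n^2]$. Hence there are at most $K_0$ products up to additive constants.

Suppose that a product of $K_0+1$ factors does not have rank one. Two of its partial products, $P$ and $P'\otimes P$, then differ by a constant, and $P$ does not have rank one. Every vector in the image of $P$ is an eigenvector of $P'$, which gives periodic memory. ∎

**Theorem 3.** *Given a library and a rational $\rho$, deciding recovery is PSPACE-complete. Hardness holds for integer $\rho$ written in unary. There is also a constant $c>0$ such that, for infinitely many $n$, some library on $n$ legs with an integer $\rho$ has a finite coupling time of at least $2^{n^c}$.*

*Proof.* One can guess $K_0+1$ factors while storing only a counter and the current product, and then test the rank. Lemma 3 and Savitch's theorem give membership in PSPACE.

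Let $\phi$ be a partial map of $\{0,1\}^L$ to itself, given by a NAND circuit with $L$ output gates and one further gate indicating the domain. It is PSPACE-hard to decide whether $\phi$ has a periodic point. Indeed, let $\phi$ advance a space-bounded machine together with a sufficiently long binary timer. Let it restart both on acceptance, and be undefined on rejection or overflow. A periodic point exists exactly when the machine accepts its input.

We build a control graph with coordinates $\top$, $\star$, and $(i,0),(i,1)$ for every input or gate $i$. All matrix entries are $0$ or $-1$, and row $\top$ is zero. After one step we may normalize so that $z_\top=1$ forever and all coordinates lie in $[0,1]$. A row with zeros in the set $J$ then computes $\max_{j\in J}z_j$, or $0$ if $J$ is empty.

A *sweep* evaluates the gates in order and then copies the outputs to the inputs. The graph is a ring with one bundle of parallel arcs for each assignment of a sweep. Each arc guesses the values of the operands and acts as follows.

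- For each operand $i$ guessed to be $b$, it sets $z_\star\leftarrow\max(z_\star,z_{i,1-b})$.
- It writes the resulting bit $b'$ to its target $j$ by setting $z_{j,b'}\leftarrow1$ and $z_{j,1-b'}\leftarrow0$.

Other coordinates are unchanged. Arcs that write $0$ to the domain gate are deleted.

After the first step and one further turn of the ring, the walk determines every coordinate except $\star$. Any later wrong guess sets $z_\star=1$ and makes all trajectories agree. If $\phi$ has no periodic point, every infinite walk contains such a guess, so the graph recovers. If $\phi$ has a periodic point, the correct closed walk preserves any $z_\star\in[0,1]$, so there is periodic memory. Theorem 2 with $\rho=\rho_0(r)$ completes the reduction.

Finally, take $\phi(x)=x+1$, undefined at $2^L-1$. The graph recovers, but $2^L-1$ correct sweeps preserve $z_\star$. The resulting library has $L^{O(1)}$ legs. Its coupling time is at least $2^L-1$ by Theorem 2, and is finite by Lemma 3. ∎

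### E. Irrational timing

Let $\theta$ be irrational. A *Conway map* is a map of the positive integers of the form

$$f(qd+s)=\alpha_sd+\beta_s\qquad(d\ge0,\ 1\le s\le q),$$

where $q,\alpha_s,\beta_s$ are positive integers. Halting of a two-counter machine started with empty counters is undecidable [13]. We need the following variant of the encoding in [12].

**Lemma 4.** *From a two-counter machine one can compute a Conway map that has a periodic point if and only if the machine halts from empty counters.*

*Proof.* Let the states be $1,\dots,S$, with initial state $1$ and halting state $S\ge2$. Identify a pair $(\nu,x)$, where $\nu$ is a state and $x\ge1$, with the integer $S(x-1)+\nu$.

For $\nu<S$, perform the machine's instruction on the exponents of $2$ and $3$ in $x$, and multiply $x$ by $5$. For $\nu=S$, divide $x$ by $\gcd(x,30)$ if this exceeds $1$, and otherwise pass to state $1$. This is a Conway map with $q=30S$.

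The value $x$ increases in states below $S$ and decreases while the orbit stays in $S$. A periodic orbit must therefore pass from $S$ to the initial configuration and return to $S$. Conversely, if the machine halts then $(1,1)$ is periodic. ∎

We store a counter value $\kappa$ as the fractional part $\{\kappa\theta\}$. For $l\le h$, consider the matrix indexed by $\{0,1\}$

$$U(w,l,h)=\begin{pmatrix}0&w-h\\ l&w\end{pmatrix}.$$

It acts on the difference $u=z_1-z_0$ by adding $w$ and then moving to the nearest point of $[l,h]$. It leaves $z_0$ unchanged when $u+w\le h$. We call such a pair of coordinates a *dial*.

There are two counters, and each counter $X$ has two dials $X^+$ and $X^-$. A *letter* moves one counter by an amount $w$. It is an increment if $w\in\{\theta,\theta-1\}$ and a decrement if $w\in\{-\theta,1-\theta\}$. A decrement may be declared *closing*, and all other letters are *ordinary*. The dial matrices $U_i$ of a letter moving $X$ are:

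| Letter | $X^+$ | $X^-$ | Other two dials |
|---|---|---|---|
| ordinary | $U(w,0,1)$ | $U(-w,0,1)$ | $U(0,0,1)$ |
| closing | $U(w,0,0)$ | $U(-w,1,1)$ | $U(0,0,1)$ |

Let $T_{ab}=\sum_i(U_i)_{a_ib_i}$, for $a,b\in\{0,1\}^4$, be their max-plus tensor product. Write $0$ for the zero index and $e_i$ for the unit indices. Adding one coordinate $\star$, define the label of the letter by

$$M_{ab}=T_{ab},\qquad M_{\star b}=T_{0b},\qquad M_{\star\star}=0,$$

$$M_{a\star}=\begin{cases}0&\text{if the letter is ordinary and }a\in\{e_{X^+},e_{X^-}\},\\-1&\text{otherwise.}\end{cases}$$

These are admissible $17\times17$ matrices.

The graph $\Gamma_f$ has a base vertex for each counter $X$. Let $X'$ be the other counter. For every $1\le s\le q$, attach:

- a path of $\beta_s$ increments of $X'$, from the base vertex $X$ to a new vertex;
- a cycle at that vertex, with $q$ ordinary decrements of $X$ and $\alpha_s$ increments of $X'$;
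- a path of $s$ decrements of $X$ from that vertex to the base vertex $X'$, of which only the last is closing.

Each increment or decrement is a pair of parallel arcs, one for each choice of $w$. A passage between base vertices is a *phase*. For some $\kappa\ge1$, it decrements one counter $\kappa$ times and increments the other $f(\kappa)$ times.

**Lemma 5.** *The coupling time of $\Gamma_f$ is infinite. If $f$ has a periodic point, then $\Gamma_f$ has periodic memory.*

*Proof.* Represent the value $\kappa$ of $X$ by $u_{X^+}=\{\kappa\theta\}$ and $u_{X^-}=1-\{\kappa\theta\}$. Put $z_a=\sum_ia_iu_i$ and $z_\star=\mu$. Start at a base vertex $X$ with $X$ positive and $X'$ zero. Follow finitely many iterations of $f$, always choosing $w$ to be the true change of $\{\kappa\theta\}$. Then $T$ updates the $z_a$ correctly and keeps $z_0=0$.

After an ordinary letter the moved counter is positive. Let $\mu_0>0$ be the least distance from $\kappa\theta$ to $\mathbb Z$ over the positive values that occur. For every $\mu\in[0,\mu_0]$, column $\star$ has no effect on the $z_a$, and $z_\star$ stays equal to $\mu$. This gives arbitrarily long products that do not have rank one. Following a periodic orbit twice gives a closed walk with one eigenvector for each such $\mu$. ∎

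**Lemma 6.** *With the labels $T$ in place of $M$, the graph $\Gamma_f$ recovers.*

*Proof.* A product of the matrices $T$ is the tensor product of the four dial products. By (3), its diameter is at most the sum of their diameters. For a dial, the diameter is the length of the image interval $I_k$ of the map on $u$.

If the walk has infinitely many phases, both counters are closed at some time, and all four intervals become points. Otherwise the walk eventually stays in a cycle. There each counter moves infinitely often in one direction, and each $I_k$ lies in $[0,1]$.

Suppose that for some dial the lengths do not tend to zero. Then eventually $I_k=(I_{k-1}+w_k)\cap[0,1]$. With $\sigma_k=w_1+\dots+w_k$, the intervals $I_k-\sigma_k$ are nested and contain a common interval $J$ of positive length. Thus $J+\sigma_k\subseteq[0,1]$ for all large $k$. This is impossible, since every tail of $(\sigma_k)$ is dense modulo $1$. ∎

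**Lemma 7.** *If $f$ has no periodic point, then $\Gamma_f$ recovers.*

*Proof.* Fix a trajectory along an infinite walk. One step gives

$$z_0'=\max\big((T\otimes z)_0,\ z_\star-1\big)\ge z_0,\qquad z_\star'=\max(z_\star,z_0').$$

After the first step, $z_\star-z_0$ is therefore nonnegative and nonincreasing. We first show that its limit $\mu$ is zero.

Suppose that $\mu>0$. Then $z_\star$ is constant, and we take it to be $0$. After discarding an initial segment, we have $-2\mu<z_0(k)\le-\mu$ for all $k$. For a dial $i$ whose matrix in step $k$ is $U(w,l,h)$, the entries of $T$ give

$$\begin{aligned}z_{e_i}(k)&\ge z_{e_i}(k-1)+w,\\ z_{e_i}(k)&\ge z_0(k-1)+l,\\ z_0(k)&\ge z_{e_i}(k-1)+w-h.\end{aligned}\tag{5}$$

Fix a counter $X$, and let $\sigma(k)$ be the sum of its moves up to step $k$. If step $j$ is an ordinary move of $X$, column $\star$ gives $z_{e_{X^\pm}}(j)\ge0$. Applying (5) to both dials, we obtain for $k>j$

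$$|\sigma(j)-\sigma(k)|\le1-\mu,\tag{6}$$

$$\mu\le\sigma(j)-\sigma(k)\le1-\mu\quad\text{if step $k$ closes }X.\tag{7}$$

If two steps $j<k$ both close $X$, then (5) gives $z_0(k)\ge z_0(j-1)\pm(\sigma(k)-\sigma(j))$. Hence

$$|\sigma(k)-\sigma(j)|<\mu.\tag{8}$$

Choose $L$ such that $\theta,2\theta,\dots,L\theta$ do not lie in any closed arc of length $1-\mu$ modulo $1$. By (6), no counter makes $L$ successive ordinary moves in one direction. So there are infinitely many phases, and each has fewer than $L$ increments.

Between two successive closings $j<k$, the counter $X$ is incremented $\kappa\ge1$ times and then decremented $\kappa'\ge1$ times. We exclude two cases.

i) If $\kappa>\kappa'$, let $i$ be the step of increment number $\kappa-\kappa'$. Then $\sigma(i)-\sigma(k)$ is an integer, contrary to (7).

ii) If $\kappa<\kappa'$, let $i$ be the step of decrement number $\kappa$, which is ordinary. Then $\sigma(i)-\sigma(j)$ is an integer. By (7) and (8) it lies in $(0,1)$, a contradiction.

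Thus $\kappa=\kappa'$. The numbers of decrements in successive phases consequently form a bounded orbit of $f$, and $f$ has a periodic point. This contradiction proves $\mu=0$.

Now take two trajectories and $\epsilon>0$. At a sufficiently late time, lowering $z_\star$ to $z_0$ changes each state by less than $\epsilon$. In a state with $z_\star=z_0$, column $\star$ has no effect, because $M_{a\star}\le0\le T_{a0}$, and the equality $z_\star=z_0$ persists. The modified trajectories therefore follow $T$, and their distance tends to zero by Lemma 6. By nonexpansiveness, the original distance has limit at most $2\epsilon$. ∎

**Theorem 4.** *Fix any irrational $\rho\ge\rho_0(17)$. From a two-counter machine one can compute a library that has periodic memory if the machine halts from empty counters, and recovers if it does not. Its gaits satisfy A2, and their number of groups depends only on $\rho$. Hence, for this fixed $\rho$ and an unrestricted number of legs, both recovery and periodic memory are undecidable.*

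*Proof.* Take $f$ from Lemma 4 and form $\mathcal L(\Gamma_f)$. Lemmas 5 and 7 and Theorem 2 give the alternative. The construction uses only the integer $\lfloor\rho\rfloor$, so it is effective even if $\rho$ is not computable. ∎

**Corollary 1.** *Fix a computable irrational $\xi$, such as $\sqrt2$. Under unrestricted switching, recovery and periodic memory are undecidable for finite sets of max-plus matrices of arbitrary size whose entries are all finite and lie in $\mathbb Z+\xi\mathbb Z$.*

*Proof.* Choose a large $\rho\in\xi+\mathbb Z$, and replace the library of Theorem 4 by all products of $n$ of its matrices. These products can be computed, and their entries are finite by the argument in Lemma 3. Neither property changes. ∎

For rational $\rho$, Lemma 3 shows that finite coupling time, recovery and absence of periodic memory are equivalent. For large irrational $\rho$ they are all different.

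**Corollary 2.** *For every irrational $\rho\ge\rho_0(17)$, some library recovers but has infinite coupling time. Another library has no periodic memory but does not recover.*

*Proof.* For the first, apply Lemmas 5 and 7 and Theorem 2 to $f(\kappa)=\kappa+1$.

For the second, take one vertex with the loops $U(\theta,0,3)$ and $U(\theta-1,0,3)$. Every product acts on $u$ by a nonzero translation followed by projection onto a compact interval, so it has exactly one fixed point. However, the walk whose partial sums are $\{k\theta\}$ translates $[0,2]$ rigidly forever. Theorem 2 transfers both properties to a library. ∎

## V. Conclusions

The two-step recovery proved in [1] relies on repeating a gait. Under arbitrary switching, two-group gaits still recover within $n$ steps, while two quadruped gaits with three groups can retain a disturbance indefinitely. For general libraries, verifying recovery is PSPACE-complete when a rational ratio is part of the input. It is impossible for each sufficiently large irrational ratio.

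The threshold $\rho_0(17)$ is very large and has not been optimized, and the reductions use many legs. Theorems 3 and 4 thus limit general verification methods for this model, rather than the analysis of any particular small robot. Two questions remain open: whether recovery is undecidable for every irrational $\rho>1$, and whether finiteness of the coupling time is decidable for a given computable irrational $\rho$.
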